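# Parameter-Free Stochastic Optimization Beyond Tuned SGD: Grid Search with Certified Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully parameter-free method needs no unverifiable information about the problem parameters. For smooth non-convex objectives, Zhao et al. (2026) gave such a method whose rate is within logarithmic factors of tuned SGD. We show that full parameter-freeness is compatible with a faster rate, governed by the *lower curvature* $\rho\in[0,L]$ of an $L$-smooth objective. Let $F$ be the initial gap and $\Delta^2$ the gradient variance. With $T$ stochastic gradients, and without knowing $L$, $\rho$, $F$ or $\Delta$, our method returns with high probability a point whose squared gradient norm is
$$O\Big(\sqrt{\rho F\Delta^2/T}+\sqrt{L\rho}\,F/T\Big),$$
plus remainders of order $\Delta^2/T$ and $1/T^2$ up to logarithms. The displayed terms carry no logarithmic factor and match known lower bounds. They are polynomially smaller than the rate of tuned SGD when $\rho\ll L$. The method uses no function values and needs only finite variance. It is a grid search in which all configurations share one iterate, which moves only when a decrease of the objective has been certified from gradients.

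## 1 Introduction

The guarantees of stochastic gradient methods depend on tuning. For an $L$-smooth objective with initial gap $F$ and noise level $\Delta$, SGD reaches squared gradient norm $O(\sqrt{LF\Delta^2/T}+LF/T)$, provided that its step size is computed from all three quantities (Ghadimi & Lan, 2013).

Grid search replaces this knowledge by crude parameter ranges, at a logarithmic cost (Attia & Koren, 2024; Khaled & Jin, 2024). Zhao et al. (2026) dispense with the ranges as well. Their self-bounding analysis derives a search range from the gradient at the initial point, which gives the *fully* parameter-free method GRASP-NC.

These works all compete with tuned SGD, but tuned SGD is not the best tuned method. Every $L$-smooth function becomes convex after adding $\frac\rho2\|\cdot\|^2$ for some $\rho\in[0,L]$. The smallest such $\rho$ can be far below $L$, as for a convex loss with a mild non-convex regularizer. When the parameters are known, SGD4 (Allen-Zhu, 2018) replaces $L$ by $\rho$ in the leading term.

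Adaptation to an unknown $\rho$ has been achieved with stronger oracles. Paquette et al. (2018) and Lan et al. (2023) use exact evaluations. Xie (2026) assumes oracles for function differences and for approximate proximal points. To our knowledge, no earlier fully parameter-free method attains the $\rho$-dependent rate from stochastic gradients alone.

**Table 1.** Rates for $\|\nabla\ell(x^{\rm out})\|^2$. Here $\bar L=\max\{L,L_\epsilon\}$ and $\bar F=\max\{F,F_\epsilon\}$ for arbitrary inputs $L_\epsilon,F_\epsilon>0$, and $N_0$ is the logarithmic grid size of GRASP-NC. The first two rows hold in expectation.

| Reference | Freeness | Noise | Convergence rate |
|---|---|---|---|
| Ghadimi & Lan (2013) | none | finite variance | $\sqrt{\frac{LF\Delta^2}{T}}+\frac{LF}{T}$ |
| Allen-Zhu (2018) | none | finite variance | $\sqrt{\frac{\rho F\Delta^2}{T}}+\frac{LF}{T}+\tilde O(\frac{\Delta^2}{T})$ |
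| Lan et al. (2023) | free to $L,\rho$ | none | $\frac{\sqrt{L\rho}F}{T}$ (leading term) |
| Attia & Koren (2024) | partial | bounded | $\tilde O\big(\sqrt{\frac{LF\Delta^2}{T}}+\frac{LF+\Delta^2}{T}\big)$ |
| Zhao et al. (2026, Theorem 2) | full | bounded | $\sqrt{\frac{\bar L\bar F\Delta^2N_0}{T}}+\frac{\bar L\bar F+\Delta^2\log^2(1/\delta)}{T}N_0$ |
| **Ours (Theorem 1)** | full | finite variance | $\sqrt{\frac{\rho F\Delta^2}{T}}+\frac{\sqrt{L\rho}F}{T}+\tilde O\big(\frac{\Delta^2}{T}+\frac{\bar L\bar F}{T^2}\big)$ |

We improve Theorem 2 of Zhao et al. (2026), with the same inputs and no additional assumption, in the following respects.

- **A faster rate.** The smoothness $L$ is replaced by $\rho$ in the stochastic term and by $\sqrt{L\rho}$ in the deterministic term. The second replacement also improves on the corresponding term of tuned SGD4.
- **No tuning cost in the leading terms.** These terms contain no logarithm and do not depend on the user's inputs or on the confidence level.
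- **Adaptation to convexity.** On convex objectives, the same algorithm attains the near-optimal accelerated rate for the gradient norm.
- **Heavy-tailed noise.** Finite variance suffices, and the dependence on $1/\delta$ remains polylogarithmic.

**Organization.** Section 2 fixes the setting, and Section 3 develops the components of the search. Section 4 gives the algorithm and the main theorem. Section 5 treats convex objectives and discusses optimality. Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. The symbol $O(\cdot)$ hides absolute constants only, while $\tilde O(\cdot)$ also hides polylogarithmic factors.

### 2.1 Optimization Problem Setups

We seek an approximate stationary point of $\ell:\mathbb R^d\to\mathbb R$, starting from $x^0$.

**Assumption 1.** The gradient $\nabla\ell$ is $L$-Lipschitz, and $F\triangleq\ell(x^0)-\inf\ell<\infty$.

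**Assumption 2.** A query at $x$ returns a vector $g(x)$. Conditionally on the query and the past, $\mathbb E[g(x)]=\nabla\ell(x)$ and $\mathbb E\|g(x)-\nabla\ell(x)\|^2\le\Delta^2$.

Assumption 2 is implied by the almost sure noise bound of Zhao et al. (2026). Each occurrence of $g(\cdot)$ below is a fresh query.

**Definition 1 (Lower Curvature).** The lower curvature $\rho$ is the smallest nonnegative number for which $\ell+\frac\rho2\|\cdot\|^2$ is convex. Equivalently, it is the smallest $\rho\ge0$ with
$$\langle\nabla\ell(x)-\nabla\ell(y),x-y\rangle\ge-\rho\|x-y\|^2\quad\text{for all }x,y.\tag{1}$$

Assumption 1 gives $\rho\le L$, so this definition places no restriction on $\ell$. Assumption 1 also gives the standard bound $\|\nabla\ell(x^0)\|^2\le2LF$.

### 2.2 Definition of Parameter-Freeness

Following Zhao et al. (2026), we call a method *fully parameter-free* if its guarantee requires no unverifiable relation between its inputs and the problem parameters. Our method receives $x^0$, the budget $T$, the confidence level $\delta$, and two arbitrary positive numbers $L_\epsilon,F_\epsilon$.

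## 3 Our Grid Search Framework

**Framework Overview.** The search maintains a current point $x$ and a *record* $G$, the smallest estimated gradient norm seen so far. Each round has three steps.

1. Choose a configuration and run a short block of the base algorithm from $x$. This produces a proposal $y$ and a candidate $z$.
2. Move to $y$ if a test certifies that the objective has decreased enough.
3. Estimate the gradient norm at $z$ and update the record.

### 3.1 General Idea of Certified Descent

**Sharing the Iterate.** Ordinary grid search gives each configuration its own run, so the best configuration receives only a small share of the budget. With a shared iterate, all accepted moves draw on the same total gap $F$.

We assign each configuration a *level* $\mu$ and require it to decrease the objective by about $G^2/\mu$ per round. Configurations that keep failing are removed, and lower levels have priority. Suppose a well-tuned configuration has level $\mu_\star$. Any accepted move at a level $\mu\le\mu_\star$ makes as much progress as that configuration guarantees, so there can be only about $\mu_\star F/G^2$ such moves. Bad configurations therefore add to the number of rounds instead of multiplying it.

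**Keeping the Test Sound.** Without function values, a decrease must be estimated by integrating gradients along a segment. At very low levels the segments are long, and the samples may miss a steep rise. The test is reliable only when $\mu\gtrsim\kappa$, for an unknown threshold $\kappa$.

We therefore *open* level $\mu/2$ only after a move at level $\mu$ has been accepted. A sound acceptance implies $\mu\gtrsim G^2/F$. If $G^2\lesssim\kappa F$, the record already meets our target rate. Otherwise the newly opened level is also above the threshold. In this way each level certifies the next.

Three ingredients come from earlier work. Decrease tests that succeed with constant probability are standard in probabilistic line search (Cartis & Scheinberg, 2018; see also Xie, 2026). Gradients at random points of a segment are used to represent function differences by Cutkosky et al. (2023). Cautious growth of the step scale is in the spirit of DoG (Ivgi et al., 2023).

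### 3.2 Base Algorithm

Throughout Section 3, fix an integer $q\ge24$ and a power of two $b$ with $512q\le b\le2^q$. Let $\mathcal N$ be the set of powers of two in $[8,\,b/(64q)]$. A *configuration* is a pair $(\mu,n)$ with $\mu>0$ and $n\in\mathcal N$. All guarantees for subroutines hold conditionally on the history before the call.

The inner solver is a form of accelerated stochastic dual averaging (Xiao, 2010; see also Ghadimi & Lan, 2012).

> **Algorithm 1: Prox$(x,\lambda,H,k)$**
>
> Set $y_0=z_0=x$ and $\alpha_t=t(t+1)/2$. For $t=1,\dots,k$, compute
> $$w_t=\frac{\alpha_{t-1}y_{t-1}+tz_{t-1}}{\alpha_t},\qquad v_t=g(w_t)+\frac\lambda2(w_t-x),$$
> $$z_t=x-\frac{\sum_{s\le t}sv_s}{4H+\lambda\alpha_t/2},\qquad y_t=\frac{\alpha_{t-1}y_{t-1}+tz_t}{\alpha_t}.$$
> **Output:** $y_k$.

We need a pathwise version of its usual guarantee.

**Lemma 1.** *Let $\lambda>0$, $2\rho\le\lambda\le H$ and $L\le H$. Let $p$ minimize $\Phi=\ell+\frac\lambda2\|\cdot-x\|^2$. There is a random variable $\zeta\ge0$ such that the output of Algorithm 1 satisfies*
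$$\Phi(y_k)-\Phi(p)\le\frac{8H}{k^2}\|x-p\|^2+\zeta,\qquad\mathbb E\zeta\le\frac{24\Delta^2}{\lambda k}.$$

A block takes inexact proximal steps, and then refines a random iterate by increasing the regularization geometrically. This two-phase design follows SGD4 (Allen-Zhu, 2018).

> **Algorithm 2: Block$(x,\mu,n)$**
>
> 1. Set $m=qb/n$, $\lambda=m\mu$, $H=\lambda n^2/64$ and $S=\log_2(n/8)$.
> 2. Set $x_0=x$ and $x_{k+1}=\mathrm{Prox}(x_k,\lambda,H,n)$ for $k=0,\dots,m-1$.
> 3. Draw $j$ uniformly from $\{0,\dots,m-1\}$.
> 4. Set $u_0=x_j$ and $u_{s+1}=\mathrm{Prox}(u_s,4^s\lambda,H,b)$ for $s=0,\dots,S$.
>
> **Output:** the proposal $y=x_m$ and the candidate $z=u_{S+1}$.

A block uses at most $2qb$ queries. We call $(\mu,n)$ *valid* if $\lambda\ge2\rho$ and $H\ge L$, that is, if
$$\mu\ge\mu_n\triangleq\frac{\max\{2\rho n,\ 64L/n\}}{qb}.\tag{2}$$

The next lemma shows that a valid block either descends or finds a small gradient.

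**Lemma 2.** *For a valid configuration, there are random variables $A,Z\ge0$ such that*
$$\ell(x)-\ell(y)\ge\frac A2-Z+\frac\mu2\|y-x\|^2,\qquad\|\nabla\ell(y)-\nabla\ell(x)\|\le8\sqrt{H(A+Z)}.\tag{3}$$
*Moreover, with probability at least $0.85$,*
$$\mu Z\le\frac{480\Delta^2}{n},\qquad\|\nabla\ell(z)\|^2\le2000\,\mu A+\frac{2\cdot10^4\Delta^2}{n}.\tag{4}$$

### 3.3 Certification from Gradients

Both of our estimators use the classical median trick (Nemirovski & Yudin, 1983).

- $\mathrm{Norm}(z,k)$ is the median of $q$ repetitions of the norm of an average of $k$ queries at $z$.
- $\mathrm{Drop}(x,y)$ is the median of $q$ repetitions of
$$-\frac1b\sum_{i=1}^b\big\langle g(x+t_i(y-x)),\,y-x\big\rangle-\frac1b\big|\langle g(y)-g(x),\,y-x\rangle\big|,\tag{5}$$
where the $t_i$ are drawn afresh, independently and uniformly from $[\frac{i-1}b,\frac ib]$.

The first term of (5) is stratified quadrature. The second is a correction that lets us bound overestimation in terms of $\rho$. For the analysis, define
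$$\eta\triangleq\frac{6\Delta}{\sqrt b},\qquad\kappa\triangleq\min\Big\{\frac{2\rho}b,\frac{2L}{b^{3/2}}\Big\}\le\frac{2\sqrt{L\rho}}{b^{5/4}}.\tag{6}$$

**Lemma 3.** *Fix any points $x,y,z$ and an integer $k\ge b$, and let $D=\|y-x\|$. Each of the following holds with probability at least $1-e^{-q/8}$:*
$$\big|\mathrm{Norm}(z,k)-\|\nabla\ell(z)\|\big|\le\eta,\tag{7}$$
$$-\frac{2D}b\|\nabla\ell(y)-\nabla\ell(x)\|-\kappa D^2-\eta D\ \le\ \mathrm{Drop}(x,y)-\big(\ell(x)-\ell(y)\big)\ \le\ \kappa D^2+\eta D.\tag{8}$$

A call that satisfies (7) or (8) is called *accurate*. Consider a round that starts from $x$ with record $G$ and runs $\mathrm{Block}(x,\mu,n)$. With $\gamma=G/1000$, its proposal is *accepted* if
$$\mathrm{Drop}(x,y)\ge\frac{2\gamma^2}\mu+\frac\mu8\|y-x\|^2.\tag{9}$$
The round *succeeds* if the proposal is accepted or $\mathrm{Norm}(z,b)\le G/2$. Otherwise it *fails*.

**Lemma 4.** *Suppose $\mu\ge16\kappa$ and $G\ge10^4\eta$.*

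*(i) If the call to Drop is accurate and the proposal is accepted, then $\ell(x)-\ell(y)\ge\gamma^2/\mu$.*

*(ii) If $(\mu,n)$ is valid and $G^2\ge10^8\Delta^2/n$, then the round succeeds with probability at least $3/4$.*

Part (i) does not require validity, which is why a badly tuned configuration cannot damage the shared iterate. Lemmas 1–4 are proved in Appendix A.

## 4 Parameter-Free Non-Convex Optimization

Algorithm 3, which we call RELAY, combines these components. Lines 1–2 set the range of levels by the self-bounding idea of Zhao et al. (2026): if $L$ exceeds the top level, then $x^0$ is already good enough. Each configuration holds a credit, which rises with a success and falls with a failure.

> **Algorithm 3: RELAY**
>
> **Input:** $x^0$, budget $T\ge2$, $\delta\in(0,1)$, and $L_\epsilon,F_\epsilon>0$.
>
> 1. Set $q=\lceil8\ln(4T/\delta)\rceil$. If $T<2q$, set $\hat G_0=0$ and return $x^0$. Otherwise set $\hat G_0=\mathrm{Norm}(x^0,\lfloor T/(2q)\rfloor)$.
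> 2. Set $R=\max\{1,\hat G_0^2/(L_\epsilon F_\epsilon)\}$ and $N=1+\lceil\log_2(T^4R)\rceil$. The levels are $2^{i-1}L_\epsilon/T^2$ for $i\in[N]$.
> 3. Set $K=8Nq^2$. Let $b$ be the largest power of two with $512q\le b\le T/(10Kq)$. If there is none, return $x^0$.
> 4. Give credit $q$ to each configuration $(\mu,n)$, where $\mu$ is a level and $n\in\mathcal N$. Open only the top level. Set $x=x^{\rm out}=x^0$ and $G=\hat G_0$.
> 5. Repeat for $K$ rounds:
>    - Among configurations with an open level and positive credit, choose $(\mu,n)$ with the smallest $\mu$, breaking ties by the smallest $n$. Stop if there is none.
>    - Compute $(y,z)=\mathrm{Block}(x,\mu,n)$, then $\mathrm{Drop}(x,y)$ and $\hat G=\mathrm{Norm}(z,b)$.
>    - If (9) holds, set $x\leftarrow y$ and open level $\mu/2$, if it exists.
>    - Add $1$ to the credit of $(\mu,n)$ if the round succeeded. Otherwise subtract $1$.
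>    - If $\hat G<G$, set $(x^{\rm out},G)\leftarrow(z,\hat G)$.
>
> **Output:** $x^{\rm out}$.

**Theorem 1.** *Under Assumptions 1 and 2, for any $L_\epsilon,F_\epsilon>0$, Algorithm 3 makes at most $T$ queries. With probability at least $1-\delta$,*
$$\|\nabla\ell(x^{\rm out})\|^2\le O\left(\sqrt{\frac{\rho F\Delta^2}T}+\frac{\sqrt{L\rho}\,F}T+\frac{\Delta^2\,\Gamma^5}T+\frac{\bar L\bar F\,\Gamma^{20}}{T^2}\right),$$
*where $\bar L=\max\{L,L_\epsilon\}$, $\bar F=\max\{F,F_\epsilon\}$ and $\Gamma=\ln(eTR/\delta)$.*

**Remark 1.** In the worst case $\rho=L$, the two leading terms are those of tuned SGD up to an absolute constant. For smaller $\rho$ the gain is polynomial. For example, take $L=F=\Delta=1$ and $\rho=T^{-a}$ with fixed $a\in[0,1)$. For fixed inputs and large $T$, Theorem 1 gives $O(T^{-(1+a)/2})$. The guarantee of GRASP-NC is of order $\sqrt{(\log T)/T}$.

**Remark 2.** Our remainders have higher powers of the logarithm than those of GRASP-NC. They are at most $\sqrt{\bar L\bar F\Delta^2/T}+\bar L\bar F/T$ once $T\ge\Gamma^{20}$ and $\bar L\bar FT\ge\Gamma^{10}\Delta^2$. Outside this regime, the earlier bound may be smaller. One can run both methods with a third of the budget each, and use the last third to compare their outputs by median estimates. This selects the better output up to a constant factor and an additive $O(\Delta^2\log(2/\delta)/T)$.

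*Proof Sketch of Theorem 1.* Fix a valid configuration $(\mu_\star,n_\star)$. Suppose that the final record satisfies $G^2\gg\Delta^2/n_\star+\mu_\star F/K+\kappa F$. Then every opened level is sound, and no configuration $(\mu,n_\star)$ with $\mu\ge\mu_\star$ runs out of credit.

Each success now halves the record, opens a new level, or decreases $\ell$ by much more than $F/K$. Successes therefore make up a small fraction of the $K$ rounds. Failures exceed successes by at most the total initial credit, which is at most $K/8$. This is a contradiction. Since $Kqb$ is a constant fraction of $T$, we obtain, up to a term from the bottom of the grid,
$$G^2\lesssim\frac{\Delta^2+LF/T}{n_\star}+\frac{\rho F}Tn_\star+\kappa F.$$
Optimizing over $n_\star$ gives the rate. Appendix B contains the full proof. ∎

## 5 Parameter-Free Convex Optimization

For a convex objective $\rho=0$, so both leading terms of Theorem 1 vanish.

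**Corollary 1.** *If in addition $\ell$ is convex, then with probability at least $1-\delta$, Algorithm 3 satisfies*
$$\|\nabla\ell(x^{\rm out})\|^2\le\tilde O\Big(\frac{\bar L\bar F}{T^2}+\frac{\Delta^2}T\Big).$$

The algorithm is not told that $\ell$ is convex. It needs neither a value oracle nor a bound on the noise or on the distance to a minimizer. Corollary 1 concerns the gradient norm, so it complements the function-value guarantees of Zhao et al. (2026, Theorems 3 and 4) and does not replace them.

### 5.1 Discussions of Our Results

**Optimality.** By Theorem 1, the budget that suffices for $\|\nabla\ell(x^{\rm out})\|\le\varepsilon$ is
$$O\Big(\frac{\rho F\Delta^2}{\varepsilon^4}+\frac{\sqrt{L\rho}\,F}{\varepsilon^2}\Big)+\tilde O\Big(\frac{\Delta^2}{\varepsilon^2}+\frac{\sqrt{\bar L\bar F}}\varepsilon\Big).$$
Each term has a counterpart among the lower bounds for methods that know all the parameters. These bounds are stated for the expected gradient norm in sufficiently high dimension, and our proofs do not use them.

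- Randomized methods need $\Omega(\rho F\Delta^2/\varepsilon^4)$ queries on $\rho$-smooth functions under finite variance, when $\varepsilon^2$ is at most a small constant times $\rho F$ (Arjevani et al., 2023). Such functions are $L$-smooth and have lower curvature at most $\rho$.
- Linear-span methods need $\Omega(\sqrt{L\rho}F/\varepsilon^2)$ exact gradients when $\varepsilon^2\le\rho F/10^3$ (Zhou & Gu, 2019, Theorem 4.7 with one component).
- On convex functions, deterministic methods with a stochastic oracle need $\Omega(\sqrt{LF}/\varepsilon+\Delta^2\varepsilon^{-2}\log(LF/\varepsilon^2))$ queries when $\varepsilon^2\le LF/8$ (Foster et al., 2019).

Our first two terms match these bounds up to constants. The last two match up to logarithms and the floors $L_\epsilon,F_\epsilon$.

**Comparison with Lan et al. (2023) and Xie (2026).** These are the closest works that adapt to $\rho$. Lan et al. obtain the term $\sqrt{L\rho}F/\varepsilon^2$ with exact oracles, and Theorem 1 retains it under noise of unknown size. Xie allows non-smooth objectives and biased function-difference estimates, which we do not. That framework takes its candidate and function-difference oracles as given. We build both from stochastic gradients, and we also search for the amount of work per proximal step, whose best value depends on all four unknown parameters.

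## 6 Conclusion

We gave a fully parameter-free method that adapts to the lower curvature of a smooth objective and has optimal leading terms. It rests on a shared iterate and on a descent test that is kept sound one level at a time. The constants and the logarithmic powers in the remainders are large, and we make no claim about practical performance. Reducing them, and extending the method to Hölder smoothness, are natural next steps.

## References

- Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Attia, A. and Koren, T. How free is parameter-free stochastic optimization? *ICML*, 2024.
- Cartis, C. and Scheinberg, K. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 2018.
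- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 2012.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- Ivgi, M., Hinder, O., and Carmon, Y. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.
- Khaled, A. and Jin, C. Tuning-free stochastic optimization. *ICML*, 2024.
- Lan, G., Ouyang, Y., and Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
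- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Paquette, C., Lin, H., Drusvyatskiy, D., Mairal, J., and Harchaoui, Z. Catalyst for gradient-based nonconvex optimization. *AISTATS*, 2018.
- Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- Xie, M. An adaptive proximal framework for stochastic weakly convex optimization. arXiv:2606.17285, 2026.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L., and Zhao, P. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.
- Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019. arXiv:1901.11224.

## A Omitted Details for Section 3

Under the hypotheses of Lemma 1, $\Phi$ is $\frac\lambda2$-strongly convex and $2H$-smooth. Hence, for every $w$,
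$$\nabla\ell(p)=\lambda(x-p),\qquad\frac\lambda4\|w-p\|^2\le\Phi(w)-\Phi(p),\qquad\|\nabla\Phi(w)\|^2\le4H\big(\Phi(w)-\Phi(p)\big).\tag{10}$$

### A.1 Proof of Lemma 1

Let $r=\frac\lambda4\|\cdot-x\|^2$ and $f=\ell+r$. Then $f$ is convex and $(L+\lambda/2)$-smooth, and $\Phi=f+r$. Write $v_t=\nabla f(w_t)+\xi_t$, where $\xi_t$ is the oracle noise. By induction, all iterates are square integrable. Define
$$\psi_t(z)=2H\|z-x\|^2+\sum_{s\le t}s\big[f(w_s)+\langle v_s,z-w_s\rangle+r(z)\big].$$
This quadratic has minimizer $z_t$ and Hessian $c_tI$, where $c_t=4H+\lambda\alpha_t/2$. Therefore
$$\psi_t(z_t)=\psi_{t-1}(z_{t-1})+\frac{c_{t-1}}2\|z_t-z_{t-1}\|^2+t\big[f(w_t)+\langle v_t,z_t-w_t\rangle+r(z_t)\big].$$

We have $y_t-w_t=\frac t{\alpha_t}(z_t-z_{t-1})$ and $t^2\le2\alpha_t$. Smoothness of $f$ at $w_t$, followed by convexity of $f$ and $r$, gives
$$\alpha_t\Phi(y_t)\le\alpha_{t-1}\Phi(y_{t-1})+t\big[f(w_t)+\langle\nabla f(w_t),z_t-w_t\rangle+r(z_t)\big]+\Big(L+\frac\lambda2\Big)\|z_t-z_{t-1}\|^2.$$
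Since $L,\lambda\le H$,
$$\frac{c_{t-1}}2-L-\frac\lambda2\ge\frac\lambda4(2+\alpha_{t-1})\ge\frac{\lambda t^2}{16}.\tag{11}$$

Put $E_t=\alpha_t\Phi(y_t)-\psi_t(z_t)$, so that $E_0=0$. The last three displays and Young's inequality yield
$$E_t-E_{t-1}\le t\langle\xi_t,w_t-z_t\rangle-\frac{\lambda t^2}{16}\|z_t-z_{t-1}\|^2\le t\langle\xi_t,w_t-z_{t-1}\rangle+\frac4\lambda\|\xi_t\|^2.$$
Convexity of $f$ also gives
$$\psi_t(z_t)+\frac{c_t}2\|z_t-p\|^2=\psi_t(p)\le2H\|x-p\|^2+\alpha_t\Phi(p)+\sum_{s\le t}s\langle\xi_s,p-w_s\rangle.$$
Define the martingale $M_t=\sum_{s\le t}s\langle\xi_s,p-z_{s-1}\rangle$. Summing the increments of $E_t$ and adding the last display, we get
$$\alpha_t\big(\Phi(y_t)-\Phi(p)\big)+\frac{c_t}2\|z_t-p\|^2\le2H\|x-p\|^2+M_t+\frac4\lambda\sum_{s\le t}\|\xi_s\|^2.\tag{12}$$

If $\Delta=0$, this proves the lemma with $\zeta=0$. Otherwise let $X=4H\|x-p\|^2+8k\Delta^2/\lambda>0$. Taking expectations in (12) gives $c_t\,\mathbb E\|z_t-p\|^2\le X$ for $0\le t\le k$. By (11), $c_{t-1}\ge\lambda t^2/8$, so
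$$\mathbb EM_k^2\le\Delta^2\sum_{t\le k}\frac{t^2X}{c_{t-1}}\le\frac{8k\Delta^2X}\lambda.$$
Substituting $M_k\le X/2+M_k^2/(2X)$ into (12) gives
$$\alpha_k\big(\Phi(y_k)-\Phi(p)\big)\le4H\|x-p\|^2+\Big[\frac{4k\Delta^2}\lambda+\frac{M_k^2}{2X}+\frac4\lambda\sum_{s\le k}\|\xi_s\|^2\Big].$$
The bracket is nonnegative and has mean at most $12k\Delta^2/\lambda$. Dividing by $\alpha_k\ge k^2/2$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $\lambda_s=4^s\lambda$. Validity gives $2\rho\le\lambda_0\le\dots\le\lambda_S=H$ and $L\le H$. Thus Lemma 1 and (10) apply to every call in the block.

**Descent.** Let $\Phi_k=\ell+\frac\lambda2\|\cdot-x_k\|^2$, with minimizer $p_k$. Define
$$a_k=\Phi_k(x_k)-\Phi_k(p_k),\qquad e_k=\Phi_k(x_{k+1})-\Phi_k(p_k).$$
Since $8H/n^2=\lambda/8$, Lemma 1 and (10) give $e_k\le a_k/2+\zeta_k$, with $\zeta_k\ge0$ and $\mathbb E\zeta_k\le24\Delta^2/(\lambda n)$. Set $A=\sum_{k<m}a_k$ and $Z=\sum_{k<m}\zeta_k$. Then $\mathbb EZ\le24\Delta^2/(\mu n)$. Also,
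$$\ell(x_k)-\ell(x_{k+1})=a_k-e_k+\frac\lambda2\|x_{k+1}-x_k\|^2.$$
Sum over $k$ and use $\sum_k\|x_{k+1}-x_k\|^2\ge\|y-x\|^2/m$. This proves the first part of (3).

For the second part, (10) gives $\|\nabla\ell(x)\|=\|\nabla\Phi_0(x_0)\|\le2\sqrt{HA}$. With $k=m-1$, it also gives
$$\begin{aligned}\|\nabla\ell(y)\|&\le\|\nabla\Phi_k(y)\|+\lambda\|y-p_k\|+\lambda\|p_k-x_k\|\\&\le2\sqrt{He_k}+2\sqrt{\lambda e_k}+2\sqrt{\lambda a_k}\le6\sqrt{H(A+Z)}.\end{aligned}$$
The triangle inequality completes the proof of (3).

**Refinement.** Let $p'_s$ minimize $\ell+\frac{\lambda_s}2\|\cdot-u_s\|^2$, and let $h_s=\nabla\ell(p'_s)=\lambda_s(u_s-p'_s)$. By Lemma 1, (10) and $b\ge64n$,
$$\lambda_s^2\|u_{s+1}-p'_s\|^2\le\frac{32H}{b^2\lambda_s}\|h_s\|^2+4\lambda_s\zeta'_s\le\frac{4^{-s}}{24}\|h_s\|^2+4\lambda_s\zeta'_s,\tag{13}$$
where $\zeta'_s\ge0$ and $\mathbb E[\lambda_s\zeta'_s]\le24\Delta^2/b$. Hence $Z'=\sum_{s=0}^S\lambda_s\zeta'_s$ satisfies $\mathbb EZ'\le24q\Delta^2/b\le3\Delta^2/(8n)$.

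Fix $s<S$. Put $v=\lambda_{s+1}(u_{s+1}-p'_s)$ and $\tau=\rho/\lambda_{s+1}\le4^{-s}/8$. Since $p'_{s+1}-p'_s=(v-h_{s+1})/\lambda_{s+1}$, inequality (1) gives
$$\langle h_{s+1}-h_s,h_{s+1}\rangle\le\langle h_{s+1}-h_s,v\rangle+\tau\|v-h_{s+1}\|^2.$$
Twice the left side equals $\|h_{s+1}\|^2-\|h_s\|^2+\|h_{s+1}-h_s\|^2$. Twice the first term on the right is at most $\|h_{s+1}-h_s\|^2+\|v\|^2$. Using also $\|v-h_{s+1}\|^2\le2\|v\|^2+2\|h_{s+1}\|^2$, we obtain
$$\Big(1-\frac{4^{-s}}2\Big)\|h_{s+1}\|^2\le\|h_s\|^2+\frac32\|v\|^2\le(1+4^{-s})\|h_s\|^2+96\lambda_s\zeta'_s.$$
The last step uses (13) and $\lambda_{s+1}=4\lambda_s$. Since $(1-t/2)^{-1}\le1+t$ on $[0,1]$,
$$\|h_{s+1}\|^2\le(1+4^{-s})^2\big(\|h_s\|^2+96\lambda_s\zeta'_s\big).$$

We unroll this recursion using $\prod_{s\ge0}(1+4^{-s})^2\le4e^{2/3}<8$. Together with $L\le\lambda_S$ and (13), this gives
$$\|\nabla\ell(z)\|^2\le2\|h_S\|^2+2\lambda_S^2\|u_{S+1}-p'_S\|^2\le3\|h_S\|^2+8\lambda_S\zeta'_S\le24\|h_0\|^2+2304Z'.$$
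Finally, $p'_0=p_j$, so (10) gives $\|h_0\|^2\le4\lambda a_j$.

**Probability.** By Markov's inequality, each of the events
$$Z\le\frac{480\Delta^2}{\mu n},\qquad a_j\le\frac{20A}m,\qquad Z'\le\frac{7.5\Delta^2}n$$
has probability at least $0.95$. For the second event, we condition on $x_0,\dots,x_m$ and use the uniform choice of $j$. On their intersection, $\|\nabla\ell(z)\|^2\le1920\,\mu A+17280\,\Delta^2/n$, and (4) follows. ∎

### A.3 Proof of Lemma 3

By Lemma 5, it suffices to show that each repetition satisfies the claimed bound with conditional probability at least $3/4$.

For Norm, Chebyshev's inequality shows that the average is within $2\Delta/\sqrt k\le\eta$ of $\nabla\ell(z)$ with probability at least $3/4$.

For Drop, let $\phi(t)=\ell(x+t(y-x))$, and define
$$V=|\phi'(1)-\phi'(0)|,\qquad Q=\frac1b\sum_{i=1}^b\phi'(t_i)-\int_0^1\phi'(t)\,dt.$$
Expression (5) equals $\ell(x)-\ell(y)-Q-V/b+\omega$, where $\omega$ collects the oracle errors. By Assumption 2,
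$$(\mathbb E\omega^2)^{1/2}\le\frac{\Delta D}{\sqrt b}+\frac{2\Delta D}b\le\frac{2\Delta D}{\sqrt b}.$$
Thus $|\omega|\le\eta D$ with probability at least $8/9$. We bound $Q$ in two ways.

First, $\chi(t)=\phi'(t)+\rho D^2t$ is nondecreasing by (1). The oscillation of $\phi'$ on the $i$-th cell is therefore at most $\chi(\frac ib)-\chi(\frac{i-1}b)+\rho D^2/b$. Summing over the cells shows that $|Q|\le(V+2\rho D^2)/b$ always holds.

Second, $\phi'$ is $LD^2$-Lipschitz. The variables $\phi'(t_i)$ are independent, and each ranges over an interval of length at most $LD^2/b$. Since $\mathbb EQ=0$, we get $\mathbb EQ^2\le L^2D^4/(4b^3)$. Hence $|Q|\le2LD^2/b^{3/2}$ with probability at least $15/16$.

So with probability at least $1-\frac19-\frac1{16}>\frac34$, both $|Q|\le V/b+\kappa D^2$ and $|\omega|\le\eta D$ hold. These inequalities and $V\le D\|\nabla\ell(y)-\nabla\ell(x)\|$ imply the bounds in (8). ∎

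### A.4 Proof of Lemma 4

Let $D=\|y-x\|$. The hypotheses give $\kappa\le\mu/16$ and $\eta\le\gamma/10$. By Young's inequality,
$$\kappa D^2+\eta D\le\frac\mu8D^2+\frac{4\eta^2}\mu\le\frac\mu8D^2+\frac{\gamma^2}\mu.\tag{14}$$
Part (i) follows from (9), (14) and the upper bound in (8).

For part (ii), note that $e^{-q/8}\le1/20$. With probability at least $3/4$, the event (4) holds and both estimator calls are accurate. On this event, suppose that $\mathrm{Norm}(z,b)>G/2$. We show that the proposal is accepted.

We have $\|\nabla\ell(z)\|\ge G/2-\eta\ge0.49G$. Since $\Delta^2/n\le10^{-8}G^2$, the inequalities (4) give
$$\mu A\ge10^{-4}G^2=100\gamma^2,\qquad\mu Z\le5\gamma^2.$$
Next, $512H/b^2=8\mu qn/b\le\mu/8$. By (3) and Young's inequality,
$$\frac{2D}b\|\nabla\ell(y)-\nabla\ell(x)\|\le\frac{16D}b\sqrt{H(A+Z)}\le\frac{A+Z}8+\frac\mu8D^2.$$
Combining this with the lower bound in (8), the first part of (3), and (14), we obtain
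$$\mathrm{Drop}(x,y)\ge\frac{3A-9Z}8+\frac\mu4D^2-\frac{\gamma^2}\mu\ge\frac{30\gamma^2}\mu+\frac\mu4D^2.$$
Hence (9) holds. ∎

## B Omitted Details for Section 4

*Proof of Theorem 1.* Line 1 uses at most $T/2$ queries. Each round uses at most $2qb+q(b+2)+qb\le5qb$ queries, so the $K$ rounds use at most $T/2$. Note also that $q,N=O(\Gamma)$ and $K=O(\Gamma^3)$.

If the algorithm returns in Line 1 or Line 3, then $T=O(\Gamma^5)$. In that case
$$\|\nabla\ell(x^0)\|^2\le2LF=O(LF\,\Gamma^{10}/T^2),$$
and the theorem holds. Otherwise $q$ and $b$ satisfy the conventions of Section 3.2, and $\lfloor T/(2q)\rfloor\ge b$. By the maximality of $b$,
$$Kqb>\frac T{20},\qquad\frac1b=O\Big(\frac{\Gamma^4}T\Big),\qquad\frac qb=O\Big(\frac{\Gamma^5}T\Big).\tag{15}$$

**Accuracy of the Estimates.** By the proof of Lemma 3, the error of $\hat G_0$ is at most $2\Delta/\sqrt{\lfloor T/(2q)\rfloor}$, except with probability $e^{-q/8}\le\delta/(4T)$. This error bound is at most $\eta$. We now condition on Line 1, which fixes $N$, $K$, $b$ and the grid. There are at most $2K\le T$ later estimator calls. By Lemma 3, they are all accurate except with probability $\delta/4$.

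Let $\mathcal E_1$ be the event that all calls, including the first, are accurate. On $\mathcal E_1$, the final record $G_{\rm end}$ satisfies
$$\|\nabla\ell(x^{\rm out})\|\le G_{\rm end}+\eta,\qquad\eta^2=O(\Delta^2\Gamma^4/T).\tag{16}$$
It remains to bound $G_{\rm end}$. By Line 2, the top level satisfies $\mu_{\max}\ge T^2\hat G_0^2/F_\epsilon$.

**Case of $L>\mu_{\max}$.** Here $G_{\rm end}^2\le\hat G_0^2\le LF_\epsilon/T^2$, and (16) proves the theorem.

**Case of $L\le\mu_{\max}$.** If $F=0$, then $\nabla\ell(x^0)=0$, so $G_{\rm end}\le\eta$ on $\mathcal E_1$ and we are done. Assume $F>0$. By (2) and (6), we have $16\kappa\le L\le\mu_{\max}$ and $\mu_n\le L\le\mu_{\max}$ for every $n\in\mathcal N$.

Fix $n_\star\in\mathcal N$, to be chosen in Step 4 from the problem parameters and the grid. Let $\mu_\star$ be the smallest level that is at least $\mu_{n_\star}$. Then
$$\mu_{n_\star}\le\mu_\star\le2\mu_{n_\star}+L_\epsilon/T^2.\tag{17}$$
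Define $G_\star>0$ by
$$G_\star^2=10^8\Big(\frac{\Delta^2}{n_\star}+\frac{\mu_\star F}K+\kappa F\Big).$$
Since $b\ge64n_\star$, we have $G_\star\ge10^4\eta$.

We call $(\mu,n_\star)$ a *reference configuration* if $\mu$ is a level with $\mu\ge\mu_\star$. All reference configurations are valid. A round is *regular* if it plays a reference configuration with $\mu\ge16\kappa$ and starts with record $G>G_\star$. Regularity is determined before the round's queries are made. By Lemma 4(ii), a regular round succeeds with conditional probability at least $3/4$.

Let $\mathcal E_2$ be the event that, for every reference configuration and at all times, its regular failures minus its regular successes stay below $q$. By Lemma 6, $\mathcal E_2$ fails with probability at most $N3^{-q}\le\delta/4$. The total failure probability of $\mathcal E_1$ and $\mathcal E_2$ is thus below $\delta$.

We claim that $G_{\rm end}\le G_\star$ on $\mathcal E_1\cap\mathcal E_2$. Suppose not. The record never increases, so every round has $G>G_\star$, and hence
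$$\gamma^2>100\Big(\frac{\mu_\star F}K+\kappa F\Big).\tag{18}$$

*Step 1: Every open level is sound.* We show by induction over the rounds that all open levels are at least $16\kappa$, and that $\ell(x)\le\ell(x^0)$. Both statements hold initially, and they can change only when a proposal is accepted.

Suppose that a proposal is accepted at an open level $\mu$. By Lemma 4(i) and the induction hypothesis,
$$\frac{\gamma^2}\mu\le\ell(x)-\ell(y)\le F.\tag{19}$$
So the objective decreases. By (18), $\mu\ge\gamma^2/F>100\kappa$, and hence $\mu/2\ge16\kappa$. This completes the induction, and (19) holds for every accepted proposal.

*Step 2: Reference configurations survive.* By Step 1, every round that plays a reference configuration is regular. On $\mathcal E_2$, these configurations therefore keep positive credit. In particular, $(\mu_{\max},n_\star)$ is always available, so all $K$ rounds are played.

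*Step 3: Counting the rounds.* Every success is of at least one of the following three kinds.

- *An accepted proposal at a level $\mu\le\mu_\star$.* By (18) and (19), it decreases $\ell$ by more than $100F/K$. No accepted proposal increases $\ell$, so there are at most $K/100$ of these.
- *An accepted proposal at a level $\mu>\mu_\star$.* Then $(\mu/2,n_\star)$ is a reference configuration and has positive credit. Lower levels have priority, so level $\mu/2$ must have been closed, and this round opens it. There are at most $N$ of these.
- *A halving of the record.* By (2), together with $n_\star\le T$ and $Kqb\le T$, we have $G_\star^2\ge8LF/T^2$. Hence $\hat G_0\le\sqrt{2LF}+\eta\le TG_\star$. There are at most $\log_2T\le q$ halvings.

Credits never become negative, so each configuration has at most $q$ more failures than successes. There are at most $Nq$ configurations. Therefore
$$K\le2\Big(\frac K{100}+N+q\Big)+Nq^2\le\frac K{50}+5Nq^2=\frac K{50}+\frac{5K}8<K.$$
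This contradiction proves the claim.

*Step 4: Choice of $n_\star$.* Let $U=\Delta^2+LF/T$ and $P=\rho F/T$. By (2), (15) and (17),
$$G_\star^2=O\Big(\frac U{n_\star}+Pn_\star+\kappa F+\frac{L_\epsilon F}{T^2}\Big).$$

If some $n\in\mathcal N$ satisfies $Pn^2\ge U$, let $n_\star$ be the smallest such $n$. Then either $n_\star=8$ or $P(n_\star/2)^2<U$, so
$$U/n_\star\le Pn_\star\le8P+2\sqrt{UP}.$$
Otherwise let $n_\star=\max\mathcal N>b/(128q)$. Then $Pn_\star\le U/n_\star\le128qU/b$. In both cases, $\rho\le\sqrt{L\rho}$ and (15) give
$$\frac U{n_\star}+Pn_\star=O\left(\sqrt{\frac{\rho F\Delta^2}T}+\frac{\sqrt{L\rho}\,F}T+\frac{\Delta^2\Gamma^5}T+\frac{LF\,\Gamma^5}{T^2}\right).$$

Finally, observe that
$$\Gamma^5T^{-5/4}=(T^{-1})^{3/4}(\Gamma^{20}T^{-2})^{1/4}\le T^{-1}+\Gamma^{20}T^{-2}.$$
By (6), (15) and $\rho\le L$,
$$\kappa F=O\Big(\frac{\sqrt{L\rho}\,F\,\Gamma^5}{T^{5/4}}\Big)=O\Big(\frac{\sqrt{L\rho}\,F}T+\frac{LF\,\Gamma^{20}}{T^2}\Big).$$
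Substituting these bounds and $G_{\rm end}\le G_\star$ into (16) completes the proof. ∎

## C Supporting Lemmas

Both lemmas are standard.

**Lemma 5.** *Suppose that each of $q$ successive real random variables lies in a fixed interval $I$ with conditional probability at least $3/4$. Then their median lies in $I$ with probability at least $1-e^{-q/8}$.*

*Proof.* If the median is outside $I$, then at least $q/2$ of the variables are outside $I$. The indicators of these events have conditional means at most $1/4$. By the Azuma–Hoeffding inequality, their sum reaches $q/2$ with probability at most $\exp(-2(q/4)^2/q)=e^{-q/8}$. ∎

**Lemma 6.** *Let $X_t\in\{-1,0,1\}$ be an adapted sequence. Suppose that the event $\{X_t\ne0\}$ is determined before step $t$, and that on this event $X_t=-1$ with conditional probability at least $3/4$. Then*
$$\Pr\Big[\exists t:\ \sum_{s\le t}X_s\ge q\Big]\le3^{-q}.$$

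*Proof.* Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the process $3^{\sum_{s\le t}X_s}$ is a nonnegative supermartingale starting at $1$. The claim follows from Ville's maximal inequality. ∎
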